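# Finite-Size Scaling and Instance Optimality of Message Passing for Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** State evolution locates the phase transition of approximate message passing (AMP) after two limits: infinite dimension, then infinitely many iterations. A reconstruction has a finite dimension $N$, a budget of $T$ iterations and a required success probability $p$.

We determine what these cost, for Gaussian matrices and bounded i.i.d. signals with a nondegenerate threshold. Among all algorithms that use at most $N^{1/2-a}$ matrix–vector products, and for $T$ at least of order $N^{1/4}$, the least number of measurements is
$$\delta_*N+\sqrt{VN}\,\Phi^{-1}(p)+KN/T^2+o(\sqrt N).$$
The constants come from a scalar denoising problem. The bound is attained by an orthogonalized form of AMP that calibrates its own gain.

Optimality holds instance by instance. Inside the transition window, this algorithm solves essentially every problem that any competitor solves, and it recognizes these problems long before it finishes. The variance $V$ differs from the one suggested by Gaussian interference. It has the same form as the variance that combinatorial geometry gives for linear programming.

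## I. Introduction and overview

Donoho, Maleki and Montanari [1] introduced AMP to obtain the best undersampling from an algorithm that only applies the operators $A$ and $A^*$. They described its behavior by a scalar recursion, state evolution, which was proved correct in [2]. They also measured something that state evolution does not describe. At finite $N$ the success probability passes gradually from zero to one, and they fitted a location and a width to this curve. Further measurements appear in [4, App. H].

This paper computes the best such curve that any fast algorithm can have, and gives an algorithm that attains it.

There are two difficulties. The outcome is decided by fluctuations of order $N^{-1/2}$ in the mean squared error, acting over some $N^{1/4}$ iterations. During those iterations the dynamics is only marginally stable, so errors in the analysis are not contracted.

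### A. The Reconstruction Problem

The signal $x_0\in\mathbb R^N$ has i.i.d. entries distributed as a bounded, nonconstant random variable $X$ with known law. We observe
$$y=Ax_0+w\in\mathbb R^n,$$
where $A_{ij}\sim\mathsf N(0,1/n)$ and $w_i\sim\mathsf N(0,\nu^2)$ are independent of each other and of $x_0$.

The noise represents finite precision: $N^{-k_0}\le\nu\le N^{-1/2}$ for an arbitrary fixed $k_0$. Lower bounds need some such assumption, since one exact equation determines a signal over a finite alphabet. Our positive results cover $\nu=0$, because the decoder can add the noise itself.

An estimate $\hat x$ *succeeds* if $\|\hat x-x_0\|^2\le N\,\mathtt{tol}^2$. In every dimension we write $\langle u,v\rangle=u\cdot v/n$ and $|u|^2=\langle u,u\rangle$. Unit vectors have $|u|=1$, and $\|\cdot\|$ is the Euclidean norm.

### B. Fast Algorithms

Fix $a\in(0,1/4)$.

**Definition I.1.** A *fast algorithm with $T$ rounds* receives $y$ and requests at most $N^{1/2-a}$ products $Av$ or $A^*u$. Products with $A$ are requested in $T$ batches, and products with $A^*$ at any time. The requests and the output are arbitrary measurable functions of $y$, earlier answers and private randomness.

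Computation between products is unlimited. The class contains iterative thresholding, AMP with any denoiser, accelerated gradient and Krylov methods, unrolled networks, and parallel combinations of these.

### C. State Evolution and Its Bottleneck

Let $Y(s)=sX+\sqrt s\,Z$ with $Z\sim\mathsf N(0,1)$, and put
$$\eta(y;s)=\mathbb E[X\mid Y(s)=y],\qquad \mathsf{mmse}(s)=\mathbb E\big(X-\eta(Y(s);s)\big)^2 .$$
For AMP with this nonlinearity and $n/N\to\delta$, state evolution is the map $s\mapsto\delta/\mathsf{mmse}(s)$. Its threshold is $\delta_*=\sup_s s\,\mathsf{mmse}(s)$ [5], [6].

**Assumption.** The function $h(s)=s\,\mathsf{mmse}(s)$ attains its supremum at a unique point $s_*$, and $\kappa=-h''(s_*)>0$.

Appendix B verifies this for every two-point law. This includes the sparse $\{0,1\}$ signals used in [1], at any sparsity. Set
$$\Theta(s)=\delta_*/\mathsf{mmse}(s),\qquad \omega(s)=\Theta(s)-s .$$
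The map $\Theta$ is strictly increasing. It lies above the diagonal except at $s_*$, where it is tangent.

Let $W=\sqrt{s_*}\,\big(\eta(Y(s_*);s_*)-X\big)$ be the denoising error at the tangency, in units of the noise. Our three constants are
$$\delta_*=\mathbb E W^2,\qquad V=\operatorname{Var}(W^2)-2\,\mathbb E W^2,\qquad K=\frac{2\pi^2\delta_*^2}{\kappa s_*^2}. \tag{1}$$
We always have $V>0$ (Appendix B). Throughout, $0<\mathtt{tol}^2<\mathsf{mmse}(s_*)$.

### D. Calibrated Message Passing

Start from $x^0=0$, $\zeta_0=y/|y|$, $\hat\theta_0=\hat c_0^2=|y|^{-2}$ and $\hat Y_0=\hat c_0A^*\zeta_0$. Write
$$\mathcal V_t=\operatorname{span}(x^0,\dots,x^t),\qquad \mathcal U_t=\operatorname{span}(\zeta_0,\dots,\zeta_t),\qquad \hat s_t=\sum_{j\le t}\hat c_j^2 .$$
Let $\mu_t$ be the unit vector along $P^\perp_{\mathcal V_{t-1}}x^t$. If that projection vanishes, adjoin any new orthogonal unit vector to the span instead. For $t\ge1$, *calibrated AMP* computes
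$$
\begin{aligned}
x^t&=\eta(\hat Y_{t-1};\hat s_{t-1}),\\
\ell_t\zeta_t&=-P^\perp_{\mathcal U_{t-1}}A\mu_t\quad(|\zeta_t|=1,\ \ell_t>0),\\
\hat Y_t&=\hat Y_{t-1}+\hat c_t^2x^t+\hat c_tP^\perp_{\mathcal V_t}A^*\zeta_t ,
\end{aligned}\tag{2}
$$
with the gain $\hat c_t\ge0$ given by
$$\hat\theta_t=\frac{\hat\theta_{t-1}}{\ell_t^2},\qquad
\hat\varphi_t=\frac1t\sum_{j=1}^t\big(\hat\theta_j-\Theta(\hat\theta_{j-1})\big),\qquad
\hat c_t^2=\big[\omega(\hat\theta_{t-1})+\hat\varphi_t\big]_+ . \tag{3}$$
Fix $S_1$ with $\mathsf{mmse}(S_1)<\mathtt{tol}^2$. The algorithm stops when $\hat\theta_t\ge S_1$ or $t=T$, and returns $x^{t+1}$.

The vector $\zeta_t$ is the residual $y-Ax^t$, orthogonalized against earlier residuals. The projections take the place of the Onsager term, as in [8]. The new ingredient is (3), which measures how far this instance departs from state evolution and corrects the gain accordingly. An iteration costs one product with $A$, one with $A^*$, and $O(Nt)$ further operations.

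### E. The Scaling Law

We work in the window
$$n=\delta_*N+r\sqrt N+o(\sqrt N),\qquad T/N^{1/4}\to\tau\in(0,\infty],\qquad 2T+1\le N^{1/2-a},$$
with $r\in\mathbb R$ fixed. We read $K/\tau^2$ as zero when $\tau=\infty$, and $\Phi$ is the standard normal distribution function.

**Theorem I.2.** *Every fast algorithm with $T$ rounds satisfies*
$$\limsup_{N\to\infty}\mathbb P(\text{success})\le\Phi\Big(\frac{r-K/\tau^2}{\sqrt V}\Big).$$
*The success probability of calibrated AMP with budget $T$ converges to this bound.*

Solving for $n$ gives the formula in the abstract. The optimal response curve is therefore a probit, with midpoint $n/N=\delta_*+K/T^2+o(N^{-1/2})$ and width $\sqrt{V/N}$. No form of acceleration reduces $K$.

### F. Easy and Hard Instances

Two algorithms with equal success probabilities could succeed on different inputs. The next theorem rules this out for optimal algorithms. Fix $b\in(0,1/8)$, as small as desired, and define the *margin*
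$$\mathsf M_N=\frac{\delta_*}{s_*}\sqrt N\,\hat\varphi_{\lceil N^b\rceil}.$$

**Theorem I.3.** *In the setting of Theorem I.2:*

*(a) For every fast algorithm with $T$ rounds, the probability that it succeeds while calibrated AMP fails tends to zero.*

*(b) $\mathsf M_N$ converges in law to $\mathsf N(r,V)$. With probability tending to one, calibrated AMP succeeds if and only if $\mathsf M_N>K/\tau^2$.*

Thus one number, computable in $N^b$ iterations, measures the difficulty of an instance for all fast algorithms at once. A positive margin requires about $\sqrt{K/\mathsf M_N}\,N^{1/4}$ rounds. A negative margin defeats the whole class.

### G. Earlier Work

Bayes AMP is optimal among Lipschitz first-order methods with a fixed number of iterations [7], [8]. For matrix estimation, [9] proves optimality against polynomials of sublinear degree. These results concern the limiting error and do not resolve the transition window.

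Finite-sample state evolution is available for nearly $\log N$ iterations [10], [11], and for polynomially many in sparse and robust regression [12]. These are error bounds and give no law at a threshold.

Finite-length scaling was established for iterative decoding of sparse-graph codes on the erasure channel [13], [14]. Those proofs use a low-dimensional Markov chain. The form of our expansion follows channel dispersion [15]. The picture of a tangency displaced by a sample-dependent Gaussian field is familiar in glass physics [21]. For linear programming, the window is known from conic geometry [17]–[19].

Our proof uses Gaussian conditioning [2], [3]. It also compares an adaptive transcript with a simpler law through a likelihood ratio, an idea used for principal components in [16].

## II. Details About the Finite-Size MSE Map

We write $\xi\prec\xi'$, or $\xi=O_\prec(\xi')$, if $|\xi|\le(\log N)^C\xi'$ for all indices concerned, outside one event of probability $o(1)$. For vectors the norm is $|\cdot|$. The symbols $\lesssim$ and $\asymp$ hide only constants.

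### A. Every Algorithm Observes a Scalar Channel

Put $x_+=(x_0,\nu\sqrt n)\in\mathbb R^{N+1}$ and $A_+=[A,\;w/(\nu\sqrt n)]$. Then $A_+$ has i.i.d. $\mathsf N(0,1/n)$ entries and $y=A_+x_+$. We regard $\mathbb R^N$ as a subspace of $\mathbb R^{N+1}$, and drop the last coordinate in formulas that take place in $\mathbb R^N$.

We give the algorithm some extra products and arrange its requests into *steps*. After step $j$ it knows $A$ on a subspace $\mathcal V_j$ and $A^*$ on $\mathcal U_j=\operatorname{span}(\zeta_0,\dots,\zeta_j)$.

- Step $0$ has $\mathcal V_0=\{0\}$ and $y=\ell_0\zeta_0$. It reveals $A^*\zeta_0$.
- A *two-sided* step adjoins a unit vector $\mu_j\perp\mathcal V_{j-1}$. It reveals $A\mu_j$ and then $A^*\zeta_j$, with $\ell_j,\zeta_j$ as in (2).
- A *one-sided* step reveals $A^*\zeta_j$ for a chosen unit vector $\zeta_j\perp\mathcal U_{j-1}$.

Each request needs at most one step. Let $m=O(N^{1/2-a})$ bound the number of steps. At all times $y\in\mathcal U_j$ and $A\mathcal V_j\subset\mathcal U_j$.

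We measure progress by
$$e_j=P^\perp_{\mathcal V_j}x_+,\qquad \theta_j=|e_j|^{-2},\qquad \Delta_j=\theta_j-\theta_{j-1}\ge0,\qquad\theta_{-1}=0.$$

**Lemma II.1.** *Given $x_0$ and the past, step $j$ can be generated as follows. First $e_j$ is determined. Then $\chi_j>0$ is drawn, with $n\chi_j^2$ chi-square on $n-j$ degrees of freedom. Unless the step is one-sided, an independent uniform unit vector $\zeta_j\perp\mathcal U_{j-1}$ is also drawn. Finally a standard Gaussian $g_j\in\mathbb R^{N+1}$ is drawn, and*
$$P^\perp_{\mathcal V_j}A^*\zeta_j=P^\perp_{\mathcal V_j}O_j,\qquad O_j=c_jx_0+g_j-\alpha_je_j\in\mathbb R^N, \tag{4}$$
$$c_j^2=\chi_j^2\Delta_j,\qquad \alpha_j=\theta_j\langle g_j,e_j\rangle .$$
*We have $c_0>0$ and $\ell_0^2=\chi_0^2/\theta_0$. In a two-sided step, $c_j$ has the sign of $\langle\mu_j,x_0\rangle$, and $\ell_j^2=\chi_j^2\theta_{j-1}/\theta_j$.*

*Proof.* Condition on $x_0$, on $A_+$ restricted to $\mathcal V_{j-1}+\mathbb Rx_+$, and on $A_+^*$ restricted to $\mathcal U_{j-1}$. The block of $A_+$ between the orthogonal complements is still Gaussian.

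In a two-sided step, the component of $\mu_j$ orthogonal to $\mathcal V_{j-1}+\mathbb Rx_+$ has squared norm $\theta_{j-1}/\theta_j$. The other component is mapped into $\mathcal U_{j-1}$. This gives the law of $\ell_j\zeta_j$.

Next, $e_j=e_{j-1}-\langle\mu_j,x_0\rangle\mu_j$ and $A_+e_{j-1}\in\mathcal U_{j-1}$. Hence $\langle A_+^*\zeta_j,e_j\rangle=\ell_j\langle\mu_j,x_0\rangle$. So the coefficient of $e_j$ in $A_+^*\zeta_j$ is $c_j=\theta_j\ell_j\langle\mu_j,x_0\rangle$. Its square is $\chi_j^2\Delta_j$, because $\langle\mu_j,x_0\rangle^2=\theta_{j-1}^{-1}-\theta_j^{-1}$.

The component of $A_+^*\zeta_j$ orthogonal to $\mathcal V_j+\mathbb Rx_+$ is a fresh Gaussian. Completing it with independent coordinates gives $g_j$ and (4). The same argument gives $c_0=\theta_0\ell_0$, and $c_j=0$ in a one-sided step. ∎

An oracle that knew the $c_j$ and the full vectors $O_j$ would form
$$s_j=\sum_{i\le j}c_i^2,\qquad Y_j=\sum_{i\le j}c_iO_i,\qquad \bar x_j=\eta(Y_j;s_j).$$
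Its loss and its offset from state evolution are
$$L_j=|x_0-\bar x_j|^2,\qquad \varphi_j=L_j^{-1}-\Theta(\theta_j).$$

### B. State Evolution to Second Order

**Proposition II.2.** *Fix $S>s_*$ and consider any algorithm with at most $m$ steps. The following hold over the indices with $\theta_j,\theta_k\le S$.*

*(i) For each $j$, let $\mathcal V$ be a subspace of dimension at most $m$, chosen from the information available after step $j$. Then $|P_{\mathcal V}(x_0-\bar x_j)|^2\prec m/N$, and*
$$L_j-O_\prec(m/N)\le|P_{\mathcal V}^\perp x_+|^2\le L_j+2|P^\perp_{\mathcal V}\bar x_j|^2+O_\prec(m/N).$$

*(ii) $\varphi_j\prec N^{-1/2}$ and $\varphi_j-\varphi_k\prec N^{-1/2}|\theta_j-\theta_k|^{1/2}+m/N$.*

*(iii) There are random variables $G_N$, converging in law to $\mathsf N(0,V)$, such that*
$$\varphi_j=\frac{s_*}{\delta_*}\cdot\frac{r-G_N+o_{\mathbb P}(1)}{\sqrt N}$$
*uniformly over the $j$ with $|\theta_j-s_*|\le N^{-1/8}$.*

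The proof occupies Appendices C–E. The central fact is that the limit in (iii) does not depend on the algorithm. Each source of fluctuation depends on the chosen increments $\Delta_i$, but these contributions combine into a telescoping sum.

### C. Passing the Bottleneck

Near $s_*$ we have $\omega(s)\sim\frac{\kappa s_*}{2\delta_*}(s-s_*)^2$. Let $\varphi=s_*D/(\delta_*\sqrt N)$ with $D>0$. For fixed $c\in(0,1]$,
$$\int_{|s-s_*|\le cN^{-1/8}}\frac{ds}{\omega(s)+\varphi}=(1+o(1))\sqrt{K/D}\;N^{1/4}, \tag{5}$$
uniformly for $D$ in compact subsets of $(0,\infty)$. Over an increment of length $O(\omega(s)+\varphi)$, the integrand changes by a factor $1+o(1)$. So (5) counts the increments of length $\omega+\varphi$ needed to cross the interval.

*Proof of the upper bound in Theorem I.2.* Treat the output as one more batch. Success then forces the final $\theta$ to exceed $\delta_*/\mathtt{tol}^2-o(1)$, and $\delta_*/\mathtt{tol}^2>s_*$. Initially, $\theta_0\to\delta_*/\mathbb EX^2\le\Theta(0)<s_*$.

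Suppose a batch is chosen after step $j$. By (i), the value $\theta'$ reached after that batch satisfies
$$\theta'\le\Theta(\theta_j)+\varphi_j+O_\prec(m/N). \tag{6}$$
By (ii), the first batch to pass $s_*-N^{-1/8}$ therefore ends below $s_*-\frac12N^{-1/8}$.

Fix a small $\epsilon_0>0$ and suppose $r-G_N\le K/\tau^2-\epsilon_0$.

- If $\tau=\infty$, then (iii) and (6) give $\theta'\le\Theta(\theta_j)\le s_*$ whenever $s_*-N^{-1/8}\le\theta_j\le s_*$. The algorithm never passes $s_*$.
- If $\tau<\infty$, then (iii), (6) and (5), with $D=K/\tau^2-\epsilon_0/2$, show that crossing takes more than $T+1$ batches.

Hence $\mathbb P(\text{success})\le\mathbb P(G_N<r-K/\tau^2+\epsilon_0)+o(1)$. Let $\epsilon_0\downarrow0$. ∎

This proof also applies when the algorithm returns two vectors and only one has to succeed. Achievability is proved in Appendix F, and Theorem I.3 in Appendix G.

## III. Discussion

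### A. Relation with Combinatorial Geometry

If the interference were exactly i.i.d. Gaussian, the transition would have variance $\operatorname{Var}(W^2)$ per coordinate. Formula (1) subtracts $2\mathbb EW^2$.

The same subtraction occurs for convex programs. Let $\Pi$ be the projection onto the descent cone. The transition is centered at $\mathbb E\|\Pi g\|^2$ [17], and is Gaussian under mild conditions [19]. By [18], its variance is
$$\operatorname{Var}\|\Pi g\|^2-2\,\mathbb E\|\Pi g\|^2 .$$
This is (1), with projection in place of the Bayes denoiser. At a vertex of the box, for example, $W=\max(Z,0)$ gives $\delta=1/2$ and $V=1/4$, in agreement with Wendel's binomial formula [23].

The correspondence in [1] between scalar denoising and random polytopes matched the means. One formula now gives both variances as well.

### B. Other Message Passing Algorithms

The upper bound applies to the soft-thresholding iteration of [1] and to Bayes AMP with the usual Onsager term. We do not claim that the latter attains it, since our proof uses the calibration (3).

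We also do not determine the window of soft-thresholding AMP at its own transition. That transition comes from a loss of stability at zero error, and our analysis concerns a tangency at positive error.

### C. Scope

The lower bounds are unconditional, but concern algorithms that reach $A$ through products. They do not apply to algorithms that read the whole matrix. The limit $N^{1/2-a}$ is used to keep the error $O_\prec(m/N)$ below $N^{-1/2}$. Gaussianity of $A$ is essential to Lemma II.1, and we make no claim about $V$ for other ensembles.

## Appendix

### A. Standard Estimates

Primes on $\eta$ denote derivatives in $y$. Since $X$ is bounded, every derivative of $\eta$ in $(y,s)$ is bounded. We use the identities [20]
$$\eta'=\operatorname{Var}(X\mid Y),\qquad \mathsf{mmse}'(s)=-\mathbb E\,\eta'(Y(s);s)^2 .$$

The quantile coupling provides fresh standard normals $\xi_j$ with
$$\chi_j^2=1+\sqrt{2/n}\,\xi_j+O_\prec(m/N). \tag{7}$$

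Given $x_0$, the coefficient $c_j$ is fixed before $g_j$ is drawn. By inserting Brownian bridges, we may therefore write $c_jg_j=B(s_j)-B(s_{j-1})$. Here $s_{-1}=0$, and $B$ is a standard Brownian motion in $\mathbb R^{N+1}$, independent of $x_0$. Put $\tilde Y(s)=sx_0+B(s)\in\mathbb R^N$.

We need two concentration facts.

**(M)** Consider polynomially many sums of fresh standard normals with predictable coefficients, or Itô integrals. Whenever the quadratic variation $q$ is polynomially bounded, the sum is $O_\prec(\sqrt q+N^{-10})$. This follows from the exponential martingale inequality on dyadic ranges of $q$.

**(E)** Let $F(s,x,y)$ be bounded and Lipschitz in $(s,y)$. Let $\Xi_F(s)$ be the sum $\sum_iF(s,x_{0,i},\tilde Y_i(s))$ minus its mean. On bounded intervals,
$$\Xi_F(s)\prec\sqrt N,\qquad \Xi_F(s)-\Xi_F(s')\prec\sqrt{N|s-s'|}+1 .$$
Indeed, the summands are independent and have sub-Gaussian increments. Take a union bound on a polynomially fine grid, and use the Brownian modulus of continuity between grid points.

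### B. The Scalar Problem

*Positivity of $V$.* Put $W'=\partial_ZW=s_*\eta'$. Then $\mathbb E[W^2\mid Y(s_*)]=W'$. Together with $h'(s_*)=0$, this gives
$$\mathbb EW^2W'=\mathbb EW'^2=\delta_* .$$
By Gaussian integration by parts, $H=ZW-W'$ satisfies
$$\mathbb E[H\mid X]=0,\qquad \mathbb EH^2=\mathbb EW^2+\mathbb EW'^2=2\delta_*,\qquad \mathbb EW^2H=2\mathbb EW^2W'=2\delta_* .$$
Hence
$$V=\operatorname{Var}(W^2-H),\qquad V_1:=\mathbb E\operatorname{Var}(W^2\mid X)-2\delta_*=\mathbb E\operatorname{Var}(W^2-H\mid X).$$
As $Z\to\pm\infty$, $\eta$ tends to the two endpoints of the support of $X$. So for each value of $X$, the product $ZW$ is unbounded, while $W$ and $W'$ are bounded. Thus $V\ge V_1>0$.

*Two-point laws.* After an affine change, take $X\in\{0,1\}$ with $\mathbb P(X=1)=\rho$. Integrating over $u=Y(s)-s/2$ gives
$$h(s)=\rho(1-\rho)\sqrt{\frac s{2\pi}}\,e^{-s/8}\int\frac{e^{-u^2/(2s)}\,du}{(1-\rho)e^{-u/2}+\rho e^{u/2}} .$$
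The integrand is jointly log-concave in $(u,s)$. By Prékopa's theorem the integral is log-concave, so $(\log h)''\le-1/(2s^2)$. Since $h$ vanishes at $0$ and $\infty$, the Assumption holds.

### C. A Change of Measure

Let $c_i^\flat$ be $c_i$ rounded to a multiple of $N^{-3}$. The *transcript* at step $j$ consists of the private randomness and of $(\ell_i,\zeta_i,c_i^\flat,O_i)_{i\le j}$, with $\ell_i$ omitted in one-sided steps.

The transcript determines all the answers. Indeed, $P_{\mathcal U_{i-1}}A\mu_i$ and $P_{\mathcal V_i}A^*\zeta_i$ follow from products already revealed.

Define $s_j^\flat,Y_j^\flat,\bar x_j^\flat$ using the rounded weights. On $\{\theta_j\le S\}$ they differ from $s_j,Y_j,\bar x_j$ by $O_\prec(N^{-2})$.

**Lemma C.1.** *Let $f(s,x,y)$ be bounded and Lipschitz in $(s,y)$, with $\mathbb E[f(s,X,Y(s))\mid Y(s)]=0$. For each $j$, let $\mathcal W_j$ be a subspace of dimension at most $m+1$ determined by the transcript at step $j$. Then, on $\{\theta_j\le S\}$,*
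$$|P_{\mathcal W_j}f(s_j,x_0,Y_j)|^2\prec m/N .$$

*Proof.* Define a law $\mathbb Q$ for the signal and the transcript. The signal, the private randomness and the $\zeta_i$ follow their original rules. The scalar $\ell_i$ is uniform on $[0,C]$, and $c_i^\flat$ is uniform on the grid in $[-3/\nu,3/\nu]$. Both are independent of the signal and the past. Finally, $O_i\sim\mathsf N(c_i^\flat x_0,I)$.

With probability $1-o(1)$ under the true law $\mathbb P$, all steps have $\chi_i\le2$ and $\|O_i-c_ix_0\|\le N$. On this event we bound the conditional likelihood ratio of each step.

- The scalar $\ell_i$ is $\chi_i$ times a factor between $\nu/C$ and $C/2$. Its density is at most $N^{C}$.
- The grid for $c_i^\flat$ has at most $N^C$ points.
- The vector $O_i$ has mean $c_ix_0$. Its covariance is the identity except for one eigenvalue $\nu^2\theta_i\le1$. Its density relative to $\mathsf N(c_ix_0,I)$ is therefore at most $(\nu^2\theta_i)^{-1/2}\le N^C$.
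- Rounding the mean costs at most a factor $2$.

Thus $d\mathbb P/d\mathbb Q\le N^{C'm}$ on this event.

Under $\mathbb Q$, given the transcript at step $j$, the coordinates of $x_0$ are independent. Each has the scalar posterior with parameters $(Y^\flat_{j,i};s_j^\flat)$. So $f(s_j^\flat,x_0,Y_j^\flat)$ has independent, bounded, centered coordinates. Hoeffding's inequality and a net of the sphere in $\mathcal W_j$ give
$$\mathbb Q\big(\|P_{\mathcal W_j}f\|^2>C(m+u)\big)\le e^{-u}.$$
Take $u=(C'+2)m\log N$, sum over $j$, and remove the rounding. ∎

*Proof of Proposition II.2(i).* Let $u=x_0-\bar x_j^\flat$. Apply the lemma with $f=x-\eta$ and $\mathcal W=\mathcal V+\mathbb R\bar x_j^\flat$ to get $|P_{\mathcal W}u|^2\prec m/N$. With $d=|P_{\mathcal V}^\perp\bar x_j^\flat|$,
$$|P_{\mathcal V}^\perp x_+|^2=\nu^2+|u|^2-|P_{\mathcal V}u|^2+2\langle u,P_{\mathcal V}^\perp\bar x_j^\flat\rangle+d^2 .$$
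The cross term is at most $|P_{\mathcal W}u|^2+d^2$ in absolute value. Both inequalities follow. ∎

### D. Expansion of the Oracle Loss

By (4), $Y_j=\tilde Y(s_j)-b_j$, where
$$b_j=\sum_{i\le j}c_i\alpha_ie_i,\qquad\text{and we set}\qquad\Lambda_j=\sum_{i\le j}c_i\alpha_i .$$
Each $\alpha_i$ is conditionally $\mathsf N(0,\theta_i/n)$. Apply (M) to $\Lambda_j$ and to each coordinate of $b_j$, and sum the squares. This gives
$$b_j\prec N^{-1/2},\qquad\Lambda_j\prec N^{-1/2}. \tag{8}$$

Let $f_j=(x_0-\eta)\eta'$, evaluated at $(Y_j;s_j)$. Taylor's formula gives
$$L_j=|x_0-\eta(\tilde Y(s_j);s_j)|^2+2\langle f_j,b_j\rangle+O_\prec(1/N).$$
Since $b_j-\Lambda_jx_0\in\mathcal V_j$, Lemma C.1 and (8) yield
$$\langle f_j,b_j\rangle=\Lambda_j\langle f_j,x_0\rangle+O_\prec(m/N).$$
Also $\mathbb E[X(X-\eta)\eta']=\mathbb E\eta'^2$. So (E) and (8) give
$$f_j\cdot x_0=-N\,\mathsf{mmse}'(s_j)+O_\prec(\sqrt N).$$

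Now expand $\mathsf{mmse}(s_j)$ about $\theta_j$, using $s_j-\theta_j=\sum_{i\le j}(\chi_i^2-1)\Delta_i$ and (7). With $\Xi=\Xi_F$ for $F=(x-\eta)^2$, we obtain
$$nL_j=N\,\mathsf{mmse}(\theta_j)+\Xi(s_j)+N\,\mathsf{mmse}'(\theta_j)\Big(\sqrt{\tfrac2n}\sum_{i\le j}\Delta_i\xi_i-2\Lambda_j\Big)+O_\prec(m). \tag{9}$$

By (E) and (M), each fluctuating term in (9) is $O_\prec(\sqrt N)$. Its increment between $k$ and $j$ is $O_\prec(\sqrt{N|\theta_j-\theta_k|}+1)$, since $|s_j-s_k|\lesssim|\theta_j-\theta_k|$. The function $\mathsf{mmse}$ is smooth and positive on $[0,S]$, and $n=\delta_*N+O(\sqrt N)$. Taking reciprocals proves Proposition II.2(ii). ∎

### E. The Fluctuation Is Gaussian for Every Algorithm

For $s\le s_*$, define the martingale
$$I(s)=\mathbb E\Big[\|x_0-\eta(\tilde Y(s_*);s_*)\|^2\;\Big|\;x_0,\ B|_{[0,s]}\Big],$$
and keep it constant after $s_*$. Then $dI=\psi_s\cdot dB$, where $\psi_s=\Psi(s,x_0,\tilde Y(s))$ and
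$$\Psi(s,x,y)=-2\,\mathbb E_Z\big[(x-\eta)\eta'\big]\big(y+(s_*-s)x+\sqrt{s_*-s}\,Z;\,s_*\big).$$
By the tower property, $\Psi$ has zero posterior mean. To apply Lemma C.1, extend it past $s_*$ by $-2(x-\eta(y;s))\eta'(y;s)$.

Put
$$M_j=\frac{s_*}{\sqrt N}\Big[I(s_j)-I(0)-\frac{\sqrt{2n}}{s_*^2}\sum_{i\le j}\Delta_i\xi_i+\frac{2n}{s_*^2}\Lambda_j\Big],\qquad
G^0=\frac{s_*}{\sqrt N}\big(I(0)-N\,\mathsf{mmse}(s_*)\big).$$
Suppose $|\theta_j-s_*|\le N^{-1/8}$. By (E), both $\Xi(s_j)$ and $I(s_j)-N\,\mathsf{mmse}(s_*)$ equal $\Xi(s_*)+o_{\mathbb P}(\sqrt N)$. Moreover, $\mathsf{mmse}'(s_*)=-\delta_*/s_*^2$. So (9) becomes
$$nL_j=N\,\mathsf{mmse}(\theta_j)+\frac{\sqrt N}{s_*}\big(G^0+M_j+o_{\mathbb P}(1)\big). \tag{10}$$

Interpolate $M$ to a continuous martingale as follows. In step $i$, first run an auxiliary Brownian motion for unit time, with endpoint $\xi_i$. Then run $B$ on $[s_{i-1},s_i]$. During the second part, $n\,d\Lambda=\theta_i\,e_i\cdot dB$.

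For $s\le s_*$ in that interval, we claim that
$$\psi_s\cdot e_i=-2n/s_*^2+o_{\mathbb P}(N), \tag{11}$$
uniformly in $i\le j$ and $s$. By (E),
$$\psi_s\cdot x_0=2N\,\mathsf{mmse}'(s_*)+O_\prec(\sqrt N).$$
It remains to show that $\langle\psi_s,P_{\mathcal V_i}x_0\rangle\to0$, which is trivial for $i=0$. For $i\ge1$, the subspace $\mathcal V_i$ is determined at step $i-1$. Lemma C.1 and (8) therefore give $P_{\mathcal V_i}\psi_{s_{i-1}}\prec\sqrt{m/N}$. The increment $\langle\psi_s-\psi_{s_{i-1}},P_{\mathcal V_i}x_0\rangle$ is an Itô integral with quadratic variation $O(1/N)$. By (M), this proves (11).

We now compute the quadratic variation $[M]_j$. By (E), the term $I$ contributes $\mathbb E\operatorname{Var}(W^2\mid X)+o_{\mathbb P}(1)$. For the other terms use $\|e_i\|^2=n/\theta_i$, $c_i^2=(1+o_{\mathbb P}(1))\Delta_i$, and (11):
$$[M]_j=\mathbb E\operatorname{Var}(W^2\mid X)+\frac{\delta_*}{s_*^2}\sum_{i\le j}\big(2\Delta_i^2+4\Delta_i\theta_i-8\Delta_i\theta_i\big)+o_{\mathbb P}(1).$$
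The three summands come from the $\xi_i$, from $\Lambda$, and from the covariation of $I$ with $\Lambda$. They add up to $-2(\theta_i^2-\theta_{i-1}^2)$. The sum is therefore $-2\theta_j^2$, and
$$[M]_j=V_1+o_{\mathbb P}(1).$$

By the Dambis–Dubins–Schwarz theorem [22, Ch. V], $M=\beta([M])$ for a Brownian motion $\beta$ on an extension of the probability space. This Brownian motion is independent of the initial $\sigma$-field, and hence of $x_0$. Thus $M_j=\beta(V_1)+o_{\mathbb P}(1)$ for all the indices considered.

Define $G_N=G^0+\beta(V_1)$, whether or not the algorithm reaches the bottleneck. The central limit theorem for $G^0$ shows that $G_N$ converges to a centered normal with variance
$$\operatorname{Var}\mathbb E[W^2\mid X]+V_1=V .$$
Taking reciprocals in (10) proves Proposition II.2(iii). ∎

### F. Analysis of Calibrated AMP

The iterate $x^{t+1}$ need not approximate the oracle's estimate to the accuracy we require. By Proposition II.2(i), it is enough that the *span* of the iterates does. We prove this by induction.

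Each iteration of (2) is a two-sided step. Take $m=\lceil N^{1/4}\log N\rceil$ and $S=\Theta(S_1+1)+1$, and disregard the budget $T$ for now. Put
$$\lambda=N^{-1/4},\qquad \varepsilon=N^{-1/3},\qquad v(s)=|s-s_*|+\lambda,\qquad v_j=v(\theta_j),\qquad\gamma_j=c_j-\hat c_j .$$
Work on the event $\epsilon_0\le r-G_N\le1/\epsilon_0$. The estimates (M) and Proposition II.2 hold without conditioning, and we simply intersect their events with this one.

Since $\omega(s)\asymp(s-s_*)^2$ on $[0,S]$, parts (ii) and (iii) give a constant $C_0$ such that
$$2C_0^{-1}v_j^2\le\omega(\theta_j)+\varphi_j\le\tfrac12C_0v_j^2\qquad\text{whenever }\theta_j\le S. \tag{12}$$
We show that, until the algorithm stops,
$$|\gamma_j|\le\varepsilon\quad(0\le j\le t),\qquad C_0^{-1}v_{j-1}^2\le\Delta_j\le C_0v_{j-1}^2\quad(1\le j\le t). \tag{H$_t$}$$
For $t=0$, we have $\gamma_0=\sqrt{\theta_0}(\chi_0-\chi_0^{-1})\prec N^{-1/2}$.

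Lemma II.1 gives $\hat\theta_j=\theta_j\prod_{i\le j}\chi_i^{-2}$. By (7), as long as $\theta_j\le S$,
$$\hat\theta_j-\theta_j\prec\sqrt{(j+1)/N}. \tag{13}$$
Together with (6), this keeps $\theta_j\le S$ up to and including the stopping time. Assume (H$_t$).

**1) Counting.** The function $v$ is comparable to $v_{j-1}$ throughout $[\theta_{j-1},\theta_j]$. If $v_{j-1}$ is small, or if $\theta_{j-1}>s_*$, this follows from $\Delta_j\le C_0v_{j-1}^2$. Otherwise it follows from (6), because $\Theta(s)<s_*$ for $s<s_*$.

Hence $c_j\asymp\hat c_j\asymp v_j$, and sums over steps compare with integrals against $v(s)^{-2}ds$. This gives
$$t\lesssim\lambda^{-1},\qquad\sum_{j\le t}v_j\lesssim\log N,\qquad v_j\gtrsim\frac1{j+1},\qquad v_j\asymp\frac1{j+1}\ \text{ if }\theta_j\le s_*. \tag{14}$$
Let $J_t=\sum_{j\le t}(j+1)v_j^2$. Splitting the sum at $s_*$ gives
$$1\lesssim J_t\prec v_t/\lambda,\qquad J_t\prec1\ \text{ if }\theta_t\le s_*. \tag{15}$$
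Since $\sum_jv_j^2\lesssim1$, Cauchy–Schwarz gives $\sum_{j\le t}v_j^2\sqrt{j+1}\lesssim J_t^{1/2}$.

**2) The pseudo-data.** Put $\Gamma_j=\sum_{i\le j}\gamma_ig_i$ and $R_j=Y_j-\hat Y_j-\Gamma_j$. The $\gamma_i$ are predictable, so (M) and (14) give
$$\|\Gamma_j\|_\infty\prec\varepsilon\sqrt{j+1},\qquad s_j-\hat s_j\prec\varepsilon .$$
By (2) and (4), with $\hat Y_{-1}=0$,
$$\hat Y_j-\hat Y_{j-1}=\hat c_jg_j+\hat c_j^2x^j+\hat c_jc_je_j-\hat c_j\big(P_{\mathcal V_j}g_j+\alpha_je_j\big). \tag{16}$$
The last bracket is $O_\prec(N^{-3/8})$. Subtract (16) from $c_jO_j$, use $x_0-x^j-e_j=P_{\mathcal V_j}(x_0-x^j)$, and sum. For $k\le t$,
$$R_k=\sum_{j=1}^kc_j^2P_{\mathcal V_j}(x_0-x^j)+O_\prec(\varepsilon).$$
Proposition II.2(i) and the Lipschitz bound on $\eta$ give
$$|P_{\mathcal V_j}(x_0-x^j)|\le|\bar x_{j-1}-x^j|+O_\prec(N^{-3/8})\le C|R_{j-1}|+O_\prec(\varepsilon\sqrt j).$$
Since $\sum_jc_j^2\lesssim1$, Gronwall's inequality yields $R_t\prec\varepsilon J_t^{1/2}$.

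**3) The span.** Let $D_j=\eta'(\hat Y_j;\hat s_j)$ and $D'_j=\eta''(\hat Y_j;\hat s_j)$. Products of vectors are taken coordinatewise. Since $\|\Gamma_t\|_\infty^2\prec\varepsilon^2/\lambda\le\varepsilon$, Taylor's formula gives
$$\bar x_t=x^{t+1}+D_t\Gamma_t+O_\prec(\varepsilon J_t^{1/2}). \tag{17}$$
By (16), $\hat Y_j-\hat Y_{j-1}=\hat c_jg_j+O_\prec(v_j^2)$. So for $j\ge1$,
$$x^{j+1}-x^j=\hat c_jD_{j-1}g_j+O_\prec(v_j^2),\qquad D_j-D_{j-1}=\hat c_jD'_{j-1}g_j+O_\prec(v_j^2). \tag{18}$$
Summation by parts gives
$$D_t\Gamma_t=D_0\Gamma_0+\sum_{j=1}^t\gamma_jD_{j-1}g_j+\sum_{j=1}^t(D_j-D_{j-1})\Gamma_j .$$
The first term is $O_\prec(\varepsilon)$. By (18), the last sum equals
$$\sum_{j=1}^t\hat c_jD'_{j-1}\Gamma_{j-1}g_j+O_\prec\Big(\varepsilon\sum_{j\le t}\big(v_j+v_j^2\sqrt{j+1}\big)\Big).$$
Apply (M) to each coordinate of the martingale. The whole expression is then $O_\prec(\varepsilon J_t^{1/2})$.

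For the middle sum use the first formula in (18), at a cost $O_\prec(\varepsilon\sum_jv_j)$. Altogether,
$$\bar x_t=x^{t+1}+\sum_{j=1}^t\frac{\gamma_j}{\hat c_j}\,(x^{j+1}-x^j)+O_\prec(\varepsilon J_t^{1/2}). \tag{19}$$
Thus $\bar x_t$ lies within $O_\prec(\varepsilon J_t^{1/2})$ of $\mathcal V_{t+1}$.

**4) The next increment.** Proposition II.2(i) and (19) give
$$\Delta_{t+1}=\omega(\theta_t)+\varphi_t+O_\prec(\varepsilon^2J_t). \tag{20}$$
By (15), $\varepsilon^2J_t\prec N^{-1/6}v_t^2$. So (12) supplies the required bounds on $\Delta_{t+1}$.

We also need the sign of $c_{t+1}$. In (19), the total coefficient of $x^{t+1}$ is positive, and the other iterates are orthogonal to $\mu_{t+1}$. Since $\langle\mu_{t+1},x^{t+1}\rangle\ge0$, Proposition II.2(i) gives
$$\langle\mu_{t+1},x_0\rangle\ge-O_\prec(N^{-1/12}v_t).$$
On the other hand, $\langle\mu_{t+1},x_0\rangle^2=\Delta_{t+1}/(\theta_t\theta_{t+1})\asymp v_t^2$. Hence $c_{t+1}>0$.

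**5) The next gain.** Write the summands in (3) as $\hat\theta_{j+1}-\hat\theta_j-\omega(\hat\theta_j)$. The differences telescope. By (13) and $|\omega'|\lesssim v$,
$$\omega(\hat\theta_j)-\omega(\theta_j)\prec v_j\sqrt{(j+1)/N}.$$
Using (13), (14) and (20), we obtain
$$\hat\varphi_{t+1}=\frac1{t+1}\sum_{j\le t}\varphi_j+O_\prec\Big(\frac1{\sqrt{N(t+1)}}+\varepsilon^2J_t\Big). \tag{21}$$
Since $v_j\ge\lambda$, Proposition II.2(ii) gives $\varphi_j-\varphi_t\prec N^{-3/8}(v_j+v_t)$. By (14), the average of the $v_j$ over $j\le t$ is $O_\prec(v_t)$. By (14) and (15), both error terms in (21) are $O_\prec(N^{-3/8}v_t)$. Comparison with (20) now gives
$$\hat c_{t+1}^2-\Delta_{t+1}\prec N^{-3/8}v_t .$$
The same bound holds for $c_{t+1}^2-\Delta_{t+1}$, by (7). Since $c_{t+1}\asymp v_t$ is positive, $\gamma_{t+1}\prec N^{-3/8}$. This is smaller than $\varepsilon$ for large $N$, which proves (H$_{t+1}$).

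**Completion of the proof of Theorem I.2.** By (14), the algorithm stops before step $m$. At the stopping time, (13) gives $\theta_t\ge S_1-o(1)$. Equations (9) and (17) then give
$$\|x^{t+1}-x_0\|^2/N=\mathsf{mmse}(\theta_t)+o(1)<\mathtt{tol}^2 .$$

Only $O(N^{1/8})$ iterations have $|\theta_j-s_*|>N^{-1/8}$. For the others, (20) and Proposition II.2(iii) allow us to count by (5). The stopping time is therefore
$$(1+o_{\mathbb P}(1))\sqrt{\frac K{r-G_N}}\;N^{1/4}.$$
So calibrated AMP succeeds within budget $T$, up to probability $o(1)$, on the event
$$K/\tau^2+\epsilon_0\le r-G_N\le1/\epsilon_0 . \tag{22}$$
Letting $\epsilon_0\downarrow0$ matches the upper bound of Section II-C. ∎

### G. Proof of Theorem I.3

*(a)* Run the competitor and calibrated AMP in parallel, and return both outputs. This uses $T$ rounds and $O(N^{1/2-a})$ products. By Section II-C, the probability that at least one succeeds is at most $\Phi((r-K/\tau^2)/\sqrt V)+o(1)$. Calibrated AMP alone attains this value. Subtracting proves (a).

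*(b)* While $\theta_j\le s_*-N^{-1/8}$, inequality (12) needs no condition on $G_N$. So the induction of Appendix F holds up to the first index $j_*$ at which this level is passed. By step 1, $j_*\asymp N^{1/8}$ and $\theta_{j_*}<s_*$.

Take $t+1=\lceil N^b\rceil$ in (21). For $j\le t$, Proposition II.2(ii) and (14) give $\varphi_j-\varphi_{j_*}\prec(N(j+1))^{-1/2}$. Also $J_t\prec1$. Therefore
$$\hat\varphi_{t+1}=\varphi_{j_*}+O_\prec\big(N^{-1/2-b/2}+N^{-2/3}\big).$$
Proposition II.2(iii) now gives $\mathsf M_N=r-G_N+o_{\mathbb P}(1)$, which proves convergence in law.

By (22), the event $\{\mathsf M_N>K/\tau^2\}$ implies success up to probability $o(1)$. By Theorem I.2 the two events have the same limiting probability. Their symmetric difference therefore has probability $o(1)$. ∎
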